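# A Square-Root Law for Server-Driven Device Scheduling in Differentially Private Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many rounds a base station (BS) needs to benefit from a good device schedule that it does not know. The setting is differentially private over-the-air federated learning (DP-OTA-FL) with static channels, bounded gradients and privacy from channel noise. A scheme is *server-driven* if the devices send scalar multiples of their gradients and the BS chooses the scalars from the signals it has received. We assume that three quarters of the $N$ devices can reach the amplitude allowed by privacy, and that at least $N/2$ of these together have almost the same mean gradient as the whole network. If this set were known, order $1+T_0$ rounds would give a fixed accuracy, where $T_0$ is the order of its one-round noise error. We prove that every server-driven scheme needs order $\sqrt{NT_0}$ rounds, unless the weak devices can deliver their gradients directly in that time. We also construct a matching scheme that uses only aligned schedules. For equal weak gains and a fixed small error, the bounds determine the number of rounds up to a constant factor at a fixed per-round privacy level, and up to a polylogarithmic factor in general. Letting each device schedule itself by one sign test removes the $\sqrt{NT_0}$ term.

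## I. Introduction

Federated learning (FL) [2] trains a model from gradients that edge devices compute on their own data. In over-the-air FL, the devices transmit simultaneously and the channel adds their gradients. The receiver noise can then provide differential privacy (DP) [3], [4]. To obtain an average, however, the signals must be aligned at an amplitude that the weakest participant can reach.

Yan, Wang, Pan and Chai [1] addressed this problem by dropping the weakest devices. They bounded the resulting bias and noise, and showed that a threshold on channel quality minimizes their bound. Their schedule ignores the data. Yet a different set of strong devices may represent the dropped ones well, in which case it has both low noise and almost no bias. This raises the question of how far their result can be improved by choosing the schedule from what the BS observes.

In [5], the threshold rule was extended to local updates and a sum power budget. The work in [6] optimized the tradeoff between bias and noise under unequal path losses. In [7], the bias was removed under the assumption that every device has a usable channel with probability bounded away from zero, which fails for a permanently weak device. The scheduler in [8] uses reported gradient norms, and the one in [9] selects representative devices from their individual gradients, which the BS does not see in DP-OTA-FL. Lower bounds for learning over Gaussian channels were proved in [10], [11], but they do not address the choice of a schedule. We know of no earlier upper or lower bound on the number of rounds needed to exploit an unknown good schedule.

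We give both. The lower bound shows that, until about $\sqrt{NT_0}$ rounds have passed, the objective of [1] remains the right order of error for all server-driven schemes, even when an almost unbiased schedule exists. It holds for adaptive power control and any receiver. If all gradient norms are reported, it weakens by only a logarithmic factor. The upper bound shows that the BS can then replace the model dimension in that objective by a number that does not grow with the dimension. The precise ranges are given in Theorems 1 and 2.

Several ideas come from other problems. Bounding the information gained by adaptive queries follows [12], [13], and the gradual growth of a coherent gain is familiar from feedback beamforming [14]. Our scheme is a noisy power method [15] built on sparse sign sketches [16]. Its last step projects a noisy update onto a learned subspace, as in [17]. The new difficulty is that the BS can multiply by the gradient matrix but not by its transpose, a restriction also studied in [18].

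## II. System Model and Preliminaries

There are $N$ devices, with $N$ a multiple of 8. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $c,C$ denote positive absolute constants.

### A. Federated Learning

The loss is $L(m)=L_0(m)+\frac1N\sum_kL_k(m)$ for $m\in\mathbb R^d$. Device $k$ holds $L_k$. The term $L_0$, such as a ridge penalty, is known to the BS. At a given model, let $g_k=\nabla L_k(m)$ and
$$\bar g=\frac1N\sum_{k=1}^Ng_k,\qquad \bar g_{\mathcal K}=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}g_k .$$
An *instance* is a tuple $g=(g_1,\dots,g_N)$. The *error* of an estimate $\hat g$ is $\mathbb E\|\hat g-\bar g\|^2$. Corollary 2 translates this error into an optimality gap.

### B. Differential Privacy

Each round must be $(\epsilon,\xi)$-DP given the earlier rounds. The channel noise is $\mathcal N(0,\sigma^2I_d)$. Let $\theta>0$ be such that the Gaussian mechanism with this noise and sensitivity $2\theta$ is $(\epsilon,\xi)$-DP. For $\epsilon<1$, one may take $\theta=\epsilon\sigma/(2\sqrt{2\ln(1.25/\xi)})$ [19], which is the amplitude limit used in [1].

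### C. Two Information Inequalities

Suppose that $y^t=\mu_t+z^t$, where $\mu_t$ is a function of $(X,S,y^{<t})$ and the $z^t$ are independent channel noises. Let $\mu_t^0$ be any function of $(S,y^{<t})$. The chain rule and the formula for Gaussian divergence give
$$I(X;y^{\le T}\mid S)\le\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E\|\mu_t-\mu_t^0\|^2. \tag{1}$$

If $v$ is uniform on $\{\pm D^{-1/2}\}^D$ and $O$ is any observation, then
$$\mathbb E\|v-\mathbb E[v\mid O]\|^2\ge1-2I(v;O)/D. \tag{2}$$
Indeed, Pinsker's inequality gives $I(v_i;O)\ge\frac D2\mathbb E(\mathbb E[v_i\mid O])^2$, and independence gives $\sum_iI(v_i;O)\le I(v;O)$.

## III. DP-OTA-FL with Server-Driven Scheduling

Device $k$ has channel gain $h_k\ne0$ and peak power $P_k$. Its received amplitude is limited to $\theta_k=\min\{|h_k|\sqrt{P_k},\theta\}$. We order the devices so that $\theta_1\le\dots\le\theta_N$. After phase correction, the BS receives
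$$y^t=\sum_{k=1}^Na_k^tg_k+z^t,\qquad |a_k^t|\le\theta_k,\qquad t=1,\dots,T. \tag{3}$$

**Definition 1.** A scheme is *server-driven* if the real coefficients $a_k^t$ are measurable functions of $y^{<t}$ and of a random seed independent of the data. Its output may be any function of the seed and the received signals. A round is *aligned* if a set of devices shares one positive coefficient and all other coefficients are zero.

The threshold rule of [1] is server-driven and aligned. Definition 1 also allows misaligned and time-varying power control.

**Definition 2.** Let $\mathcal S=\{N/4+1,\dots,N\}$ be the set of *strong* devices, and let
$$b(g)=\min\{\|\bar g_{\mathcal K}-\bar g\|:\ \mathcal K\subseteq\mathcal S,\ |\mathcal K|\ge N/2\}.$$
An instance is *schedulable* if $b(g)\le2/N$.

The following quantities govern the results:
$$\gamma=\frac{N\theta^2}{\sigma^2},\qquad T_0=\frac{d}{N\gamma},\qquad T_1=\frac{\sqrt{d(1+\gamma)}}{\gamma}=\sqrt{NT_0\Big(1+\frac1\gamma\Big)},$$
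$$\Psi_T(D)=\min_{1\le j\le N}\left\{\Big(\frac{j-1}N\Big)^2+\frac{D\sigma^2}{TN^2\theta_j^2}\right\}. \tag{4}$$

Repeating the best threshold schedule $T$ times, with normalization $1/N$, gives error at most $\Psi_T(d)$. Problem P2 of [1], with its noise term divided by $T$, has value within a factor 4 of $\Psi_T(d)$ once both are truncated at 1.

## IV. Privacy and Error Analysis

We first give the lower bound, then the scheme, and finally the resulting number of rounds.

### A. Privacy Analysis and Lower Bound

#### 1) Assumptions

The following assumptions hold throughout.

**Assumption 1.** $\|g_k\|\le1$ for all $k$. This normalizes the gradient bound of [1].

**Assumption 2.** $\theta_k=\theta$ for all $k\in\mathcal S$. The gains of the other devices are arbitrary.

Under Assumption 2, a BS that knew the best set $\mathcal K$ would have error at most $4/N^2+4T_0/T$ on a schedulable instance.

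#### 2) Privacy analysis

**Lemma 1.** Suppose that the received signal of each device $k$ has norm at most $\theta_k$ and depends only on its own data and the public history. Then each round is $(\epsilon,\xi)$-DP.

*Proof:* Given the history, changing one device's data moves the mean of $y^t$ by at most $2\theta$. ∎

Lemma 1 covers every scheme in this paper.

#### 3) Lower bound

The main tool limits how quickly adaptive queries can align with a hidden bounded vector.

**Lemma 2.** Let $w$ be uniform on $[-\frac12,\frac12]^n$. Suppose that $\|q_t\|\le B$ and that each $q_t\in\mathbb R^n$ is a measurable function of $\langle q_1,w\rangle,\dots,\langle q_{t-1},w\rangle$. Then
$$\mathbb E\langle q_t,w\rangle^2\le1.2\,tB^2 .$$

*Proof:* See Appendix A. ∎

The answers in Lemma 2 are exact real numbers, so a mutual information bound does not apply to them directly. We use a theorem on sections of the cube instead.

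**Theorem 1.** Let $1\le j\le N/8$, $\alpha=j/N$ and $x=T/T_1$. For every server-driven scheme with $T$ rounds, the worst error over schedulable instances is at least
$$\alpha^2\left[1-\frac{2Tj^2\theta_j^2}{d\sigma^2}-512\alpha^2(x+3x^2)-e^{-N/32}\right]. \tag{5}$$
Consequently, it is at least $10^{-5}\psi$ whenever $\psi\ge10^4/N^2$, where
$$\psi=\min\{1,\ \Psi_T(d),\ (T_1/T)^2\}.$$
If the BS is also told every $\|g_k\|$, both statements hold with $T_1$ replaced by $T_1/\sqrt{\ln(e+N\gamma)}$.

*Proof:* See Appendix B. ∎

For $T\le T_1$, the last term of $\psi$ is inactive. In the stated range, threshold scheduling is then order-optimal among server-driven schemes, even with the promise that an almost unbiased schedule exists. The reason is that after $t$ rounds the BS can collect energy only of order $tN\theta^2$ per round from the strong devices. It needs total energy of order $d\sigma^2$, and the sum over $t$ produces the square root.

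### B. A Matching Scheme

Let $\Sigma=\frac1N\sum_{k\in\mathcal S}g_kg_k^{\mathsf T}$. It suffices to learn the leading directions of $\Sigma$.

**Lemma 3.** Suppose that an orthogonal projection $\Pi$ of rank at most $r$ is computed in at most $T/2$ rounds. Then aligned transmission in the remaining rounds gives error at most
$$2b(g)^2+4\,\mathbb E\|(I-\Pi)\Sigma(I-\Pi)\|+2\Psi_T(r).$$

*Proof:* Let $j$ attain $\Psi_T(r)$. Schedule the devices $k\ge j$ at amplitude $\theta_j$, average the received signals, and divide by $N\theta_j$ to obtain $y$. Output $\Pi y$. Its error is
$$\mathbb E\|\Pi(y-\bar g)\|^2+\mathbb E\|(I-\Pi)\bar g\|^2 .$$
The new noise is independent of $\Pi$, so the first term is at most $2\Psi_T(r)$.

Let $\mathcal K$ attain $b(g)$. For every vector $u$, we have $\langle u,\bar g_{\mathcal K}\rangle^2\le2u^{\mathsf T}\Sigma u$. Hence $\|(I-\Pi)\bar g_{\mathcal K}\|^2\le2\|(I-\Pi)\Sigma(I-\Pi)\|$, and the triangle inequality bounds the second term. ∎

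The BS cannot afford to probe all devices separately. It therefore merges them into groups and increases the number of groups in stages.

*Grouping:* For a given $n$, fix a partition of $\mathcal S$ into $n$ possibly empty groups of size at most $\lceil N/n\rceil$. Draw fresh independent uniform signs $e_k$. Let $A\in\mathbb R^{d\times n}$ have columns $A_p=N^{-1/2}\sum_{k\in\text{group }p}e_kg_k$.

*Queries:* For $s\in\{-1,0,1\}^n$, give device $k$ in group $p$ the label $e_ks_p$. Schedule the devices labeled $+1$ for two rounds and those labeled $-1$ for two rounds, all at amplitude $\theta$. Subtracting and scaling gives $As+\mathcal N(0,I_d/\gamma)$. Thus one query costs four aligned rounds.

*Parameters:* Let $r\ge2$ be a power of two. Let $M$ and $\Lambda$ be the least powers of two with
$$M\ge2r^6(1+T_0+T_1),\qquad\Lambda\ge2+\gamma .$$
Let $n^*$ be the largest power of two not exceeding $\max\{r,\min\{N,\sqrt{d/(1+\gamma)}\}\}$. Stage $i=0,1,\dots$ uses $n_i=\min\{r\Lambda^i,n^*\}$ groups, with matrix $A_i$. The last stage is the first with $n_i=n^*$. Its index is at most
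$$\ell=\lceil\ln N/\ln(2+\gamma)\rceil .$$

*Probing:* Stage $i$ queries each row of a Hadamard matrix of order $n_i$ exactly $M/n_i$ times. This gives
$$Y_i=A_i+(M\gamma)^{-1/2}Z_i,$$
where $Z_i$ has independent standard Gaussian entries. Stage 0 ends here, with $\hat U_0=Y_0$.

*Steering:* For $i\ge1$, choose $V_i\in\mathbb R^{n_i\times r}$ with orthonormal columns whose span contains the columns of $Y_i^{\mathsf T}\hat U_{i-1}$. Put $\kappa_i=\sqrt{r^3/n_i}$. Set every row of $V_i$ with norm above $\kappa_i$ to zero. Round the other entries toward zero to multiples of $\kappa_ir/M$, and call the result $\tilde V_i$.

Each column of $\tilde V_i/\kappa_i$ is an average of $M/r$ vectors in $\{-1,0,1\}^{n_i}$. Hence $M$ further queries give
$$\hat U_i=A_i\tilde V_i+\tau_iZ_i',\qquad\tau_i^2=\frac{r^4}{n_iM\gamma}, \tag{6}$$
with a fresh standard Gaussian matrix $Z_i'$.

*Output:* Apply Lemma 3, with $\Pi$ the projection onto the column space of the last $\hat U_i$.

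**Theorem 2.** Let $r\ge2$ be a power of two, and let $T\ge96\,\ell r^6(1+T_0+T_1)$. The above scheme is server-driven and uses only aligned rounds. On every instance, its error is at most
$$2b(g)^2+\frac{48\ell}{\sqrt r}+2\Psi_T(r). \tag{7}$$

*Proof:* See Appendix C. ∎

In (7), the dimension $d$ of the threshold objective has been replaced by $r$. At a fixed privacy level, $\theta/\sigma$ is constant and $\ell$ is bounded. Then $r$ depends only on that level and on the target accuracy.

### C. The Number of Rounds

**Corollary 1.** Suppose that $\theta_1=\dots=\theta_{N/4}=\theta_w$, and let $T_w=d\sigma^2/(N^2\theta_w^2)$. Let $0<\delta\le1/100$ and $N\ge7/\sqrt\delta$. Let $T_{\rm BS}$ be the least number of rounds in which a server-driven scheme has error at most $\delta$ on every schedulable instance. Then
$$c\,\bar T\le T_{\rm BS}\le C(\ell/\delta)^{13}\,\bar T,\qquad \bar T=1+\min\Big\{T_w,\ \frac{T_w}d+T_0+T_1\Big\}. \tag{8}$$

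*Proof:* For the upper bound, full participation has error $T_w/T$. Alternatively, use Theorem 2 with $r$ the least power of two above $(144\ell/\delta)^2$. We have $2b(g)^2\le8/N^2\le\delta/3$ and $\Psi_T(r)\le rT_w/(dT)$. So (7) is at most $\delta$ once also $T\ge6rT_w/(\delta d)$.

For the lower bound, we show that the error exceeds $1/100$ in each of three cases.

1. Suppose $T\le\min\{T_w,T_1/50\}$. With $j=N/8$, (5) is at least $\frac1{64}(1-\frac1{32}-0.17-e^{-2})>\frac1{100}$.
2. Suppose $T\le T_0/2$. Give every device the same uniform $v\in\{\pm d^{-1/2}\}^d$, so that $b(g)=0$. By (1) and (2), the error is at least $1-T/T_0\ge\frac12$.
3. Suppose $T\le T_w/d$. Fix a unit vector $u$. Give all weak devices $su$ for one uniform sign $s$. Give $N/4$ strong devices $u/2$, another $N/4$ of them $-u/2$, and the rest zero. Then $\bar g=su/4$ and $b(g)=0$. By (1), twice the information about $s$ is at most $Td/(16T_w)$. By (2) with $D=1$, the error is at least $15/256$.

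Since $T_{\rm BS}\ge1$, the lower bound follows. ∎

For fixed $\delta$, the two sides of (8) differ by a constant factor when $\gamma\ge N^a$ for a fixed $a>0$. They differ by at most a polylogarithmic factor in $N$ otherwise.

**Remark 1.** If the coefficients are fixed in advance, the proof of Theorem 1 has $\mathbb E\langle q_t,w\rangle^2\le N\theta^2/12$. In the setting of Corollary 1, such schemes therefore need $\Omega(\min\{T_w,NT_0\})$ rounds. For $\gamma\ge1$, adaptivity replaces the term $NT_0$ by its square root.

We next show that the term $T_1$ arises only because the BS makes the decisions.

**Lemma 4.** Let $r\ge1$ be an integer and $T\ge4r^{3/2}(1+T_0)$. Suppose that a strong device may decide whether to transmit from the sign of one inner product with a public vector. Then there is a scheme whose error on every instance is at most $2b(g)^2+16r^{-1/4}+2\Psi_T(r)$.

*Proof:* Draw independent public vectors $\omega_1,\dots,\omega_r\sim\mathcal N(0,I_d)$. For each $i$, during $\lfloor T/(2r)\rfloor$ rounds, device $k\in\mathcal S$ transmits at amplitude $\theta$ if and only if $\langle\omega_i,g_k\rangle>0$. The BS obtains an estimate $\hat u_i$ of
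$$u_i=\frac1N\sum_{k\in\mathcal S}\mathbf 1\{\langle\omega_i,g_k\rangle>0\}\,g_k,$$
with $\mathbb E\|\hat u_i-u_i\|^2\le4rT_0/T\le r^{-1/2}$.

Let $R=\mathbb E\,u_1u_1^{\mathsf T}$ and $\hat R=\frac1r\sum_iu_iu_i^{\mathsf T}$. Since $\|u_i\|\le1$, we have $\mathbb E\|R-\hat R\|_F\le r^{-1/2}$. For each fixed unit vector $x$, the Cauchy–Schwarz inequality gives
$$\sqrt{x^{\mathsf T}Rx}\ge\mathbb E\langle x,u_1\rangle\langle x,\omega_1\rangle=\frac1{N\sqrt{2\pi}}\sum_{k\in\mathcal S,\,g_k\ne0}\frac{\langle x,g_k\rangle^2}{\|g_k\|}\ge\frac{x^{\mathsf T}\Sigma x}{\sqrt{2\pi}} .$$

Let $\Pi$ project onto the span of the $\hat u_i$. Every unit $x$ orthogonal to this span satisfies
$$x^{\mathsf T}Rx\le\|R-\hat R\|_F+\frac1r\sum_i\|\hat u_i-u_i\|^2 .$$
Hence $\mathbb E\|(I-\Pi)\Sigma(I-\Pi)\|\le\sqrt{4\pi}\,r^{-1/4}\le4r^{-1/4}$, and Lemma 3 applies. ∎

Cases 2 and 3 in the proof of Corollary 1 use only the amplitude limits. After conditioning on all random seeds, they hold for arbitrary encoders. In the setting of that corollary, with $\delta$ fixed, device-driven scheduling thus takes $\Theta(1+T_0+T_w/d)$ rounds.

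Finally, we return to the optimality gap.

**Corollary 2.** Consider losses that are $\zeta$-smooth, satisfy the Polyak–Łojasiewicz inequality with constant $\varrho>0$, and meet Assumption 1 at every model.

(i) For every server-driven training algorithm with $T$ rounds in total, the lower bounds of Theorem 1, divided by $2\varrho$, bound the worst expected optimality gap. This holds already for losses with $\zeta=\varrho$ that are schedulable at every model.

(ii) Suppose that $b(g)\le b_0$ at every model. Take $J$ gradient steps of size $1/\zeta$, each using the scheme of Theorem 2 with $T$ rounds as required there. Then
$$\mathbb E[L(m^J)-L^*]\le\Big(1-\frac\varrho\zeta\Big)^J(L(m^0)-L^*)+\frac{b_0^2+24\ell/\sqrt r+\Psi_T(r)}{\varrho}.$$

*Proof:* For (i), take $L_0(m)=\frac\varrho2\|m\|^2$ and $L_k(m)=\langle g_k,m\rangle$. The uploaded gradients do not depend on the model, and $L(m)-L^*=\|\varrho m+\bar g\|^2/(2\varrho)$. Apply Theorem 1 to the estimate $-\varrho m$.

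For (ii), a step with gradient error $e$ satisfies
$$L(m^+)-L^*\le(1-\varrho/\zeta)(L(m)-L^*)+\|e\|^2/(2\zeta),$$
as in [1]. Insert (7) and sum the geometric series. ∎

## V. An Example

Take $\theta=\sigma$, $d=N^2$ and $\theta_w=\sigma/N$. Then $T_0=1$, $T_1=\sqrt{N+1}$, $T_w=N^2$ and $\ell=1$. The table gives the number of rounds needed for error $1/100$ on all schedulable instances as $N$ grows.

| Scheme | Rounds |
|---|---|
| Fixed threshold schedule with averaging, as in [1] | $\Theta(N^2)$ |
| Server-driven, coefficients fixed in advance | $\Omega(N)$ |
| Server-driven, adaptive | $\Theta(\sqrt N)$ |
| Device-driven | $\Theta(1)$ |

For the first row, a schedule that contains a weak device has noise error at least $T_w/T$. A schedule that contains none cannot distinguish the two instances of Case 3. The other rows follow from Remark 1, Corollary 1 and Lemma 4.

## VI. Conclusion

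We have studied how far observing the channel output can improve threshold scheduling in DP-OTA-FL. For equal weak gains and a fixed small error, the number of rounds needed by server-driven schemes on schedulable instances has been determined. The result is tight up to a constant factor at a fixed privacy level, and up to a polylogarithmic factor in general. It contains a term $\sqrt{NT_0}$ that device-driven scheduling avoids. The constants in the upper bound are large, and we have not found the optimal dependence on the target error.

## Appendix A: Proof of Lemma 2

If $t>n$, the claim follows from $\|w\|^2\le n/4$. Assume that $t\le n$.

We use Ball's theorem [20]: every section of $[-\frac12,\frac12]^n$ by a linear subspace of codimension $t$ has $(n-t)$-dimensional volume at most $2^{t/2}$.

Let $O$ be a fixed $t\times n$ matrix with orthonormal rows. The density $f=f_O$ of $Ow$ is given by the volumes of the corresponding parallel sections. It is even and log-concave, so $f\le f(0)\le2^{t/2}$. Since $\sinh(a/2)/(a/2)\le e^{a^2/24}$, we also have
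$$\int f(s)e^{\langle\lambda,s\rangle}\,ds\le e^{\|\lambda\|^2/24}\qquad\text{for all }\lambda\in\mathbb R^t .$$

For any $s\in\mathbb R^t$, a change of variables and log-concavity give
$$\begin{aligned}2^te^{\|\lambda\|^2/24}&\ge\int f\Big(\frac{s+s'}2\Big)e^{\langle\lambda,s+s'\rangle/2}\,ds'\\&\ge\sqrt{f(s)}\,e^{\langle\lambda,s\rangle/2}\int\sqrt{f(s')}\,e^{\langle\lambda,s'\rangle/2}\,ds'\\&\ge2^{-t/4}\sqrt{f(s)}\,e^{\langle\lambda,s\rangle/2}.\end{aligned}$$
The last step uses $\sqrt f\ge2^{-t/4}f$ and Jensen's inequality. Taking $\lambda=6s$ yields
$$f_O(s)\le2^{5t/2}e^{-3\|s\|^2}\qquad\text{for every }O\text{ and }s. \tag{9}$$

Now apply Gram–Schmidt to the queries, adding an arbitrary new direction whenever a query lies in the span of the earlier ones. This gives orthonormal $u_1,\dots,u_t$ whose span contains $q_t$. With $S_i=\langle u_i,w\rangle$, each $u_i$ is a measurable function of $S_1,\dots,S_{i-1}$.

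Let $O(s)$ be the matrix of directions used when the answers are $s$. Applying Fubini's theorem once per direction shows that, for measurable $F\ge0$,
$$\int_{\mathbb R^n}F(w)\,dw=\int_{\mathbb R^t}\int_{\ker O(s)}F(O(s)^{\mathsf T}s+z)\,dz\,ds .$$
Thus $S=(S_1,\dots,S_t)$ has density $s\mapsto f_{O(s)}(s)$. By (9), $\mathbb Ee^{2\|S\|^2}\le(32\pi)^{t/2}$. Jensen's inequality gives
$$\mathbb E\|S\|^2\le\tfrac t4\ln(32\pi)<1.2\,t .$$
Finally, $\langle q_t,w\rangle^2\le B^2\|S\|^2$. ∎

## Appendix B: Proof of Theorem 1

We bound the average error under a prior, so the seed may be fixed.

*The instances.* Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Independently, let $w$ be uniform on $[-\frac12,\frac12]^{N/4}$. Put $\beta=16\alpha\le2$. Devices $1,\dots,j$ hold $v$. We form $N/4$ pairs of strong devices, and pair $l$ holds $(\beta w_lv,-\beta w_lv)$. All other devices hold zero. Assumption 1 holds, and $\bar g=\alpha v$.

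Let $\mathcal E$ be the event that $\sum_l|w_l|\ge N/32$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le e^{-N/32}$.

Schedule one device from each pair together with the $N/4$ unpaired strong devices. This set has size $N/2$ and mean $\frac{2\beta}N\sum_l(\pm w_l)\,v$, where the signs can be chosen freely. On $\mathcal E$, the coefficient of $v$ ranges from at most $-\alpha$ to at least $\alpha$. Changing one sign moves it by at most $2\beta/N$. Some choice is therefore within $\beta/N\le2/N$ of $\alpha$, and the instance is schedulable on $\mathcal E$.

*The received energy.* Equation (3) becomes
$$y^t=(a_t+\beta\langle q_t,w\rangle)v+z^t .$$
Here $a_t=\sum_{k\le j}a_k^t$, and $q_{t,l}$ is the difference of the two coefficients in pair $l$. Hence $|a_t|\le j\theta_j$, $|q_{t,l}|\le2\theta$ and $\|q_t\|^2\le N\theta^2$. We claim that
$$\frac1{\sigma^2}\sum_{t=1}^T\mathbb E\langle q_t,w\rangle^2\le d(x+3x^2). \tag{10}$$

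Suppose first that $\gamma\ge1$. Condition on $v$ and on all the noise. Then $q_t$ is a function of the earlier values $\langle q_i,w\rangle$. By Lemma 2, the left side of (10) is at most
$$1.2\gamma T^2=1.2x^2d(1+\gamma)/\gamma\le2.4x^2d .$$

Suppose next that $\gamma<1$. For $\|u\|\le1$ and an independent standard Gaussian $G$,
$$\mathbb Ee^{3\langle u,w\rangle^2}=\mathbb Ee^{\sqrt6G\langle u,w\rangle}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
The Donsker–Varadhan inequality therefore gives
$$\mathbb E\langle q_t,w\rangle^2\le\frac{N\theta^2}3\Big(I(w;y^{<t})+\frac{\ln2}2\Big). \tag{11}$$
By independence and (1),
$$I(w;y^{<t})\le\sum_lI(w_l;y^{<t}\mid w_{-l},v)\le\frac N4\cdot\frac{t\beta^2(2\theta)^2}{24\sigma^2}\le\frac{t\gamma}6 .$$
The left side of (10) is thus at most $(T\gamma)^2/18+T\gamma/8$. Since $T\gamma\le x\sqrt{2d}$, (10) follows in this case too.

*The error.* By (1) and (10),
$$\frac{2I(v;y^{\le T}\mid w)}d\le\frac{2Tj^2\theta_j^2}{d\sigma^2}+512\alpha^2(x+3x^2). \tag{12}$$
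Reveal $w$ to the BS after the last round. The posterior mean squared error of $v$ never exceeds 1. So (2) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat g-\alpha v\|^2\big]\ge\alpha^2\Big(1-\frac{2I(v;y^{\le T}\mid w)}d-\Pr(\mathcal E^c)\Big).$$
Together with (12), this proves (5).

For the second statement, take $j=\lfloor N\sqrt\psi/100\rfloor\ge1$. Then $\psi/40000\le\alpha^2\le\psi/10^4$ and $N\ge100$. By (4),
$$\frac{d\sigma^2}{TN^2\theta_j^2}\ge\psi-\alpha^2\ge9999\alpha^2 .$$
Also, $\psi(x+3x^2)\le4$. The bracket in (5) is therefore at least $1-0.0003-0.2048-0.044>3/4$, which gives the bound $10^{-5}\psi$.

*Known norms.* Take the $w_l$ to be independent and uniform on $\{\pm\frac14\}$. All gradient norms are now constants, and $\mathcal E$ always holds. Inequality (11) and the argument for $\gamma<1$ remain valid, since they use only $\mathbb Ee^{aw_l}\le e^{a^2/24}$ and $\mathbb Ew_l^2\le1/12$.

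Given $v$ and the past, $w$ affects only the component of $y^t$ along $v$, through a scalar of magnitude at most $N\theta/4$. The capacity of the scalar Gaussian channel gives
$$I(w;y^{<t})\le I(w;y^{<t}\mid v)\le\tfrac{t-1}2\ln(1+N\gamma).$$
By (11), $\mathbb E\langle q_t,w\rangle^2\le tN\theta^2\ln(e+N\gamma)/6$. Hence (10) holds with $x$ multiplied by $\sqrt{\ln(e+N\gamma)}$, and the rest of the proof is unchanged. ∎

## Appendix C: Proof of Theorem 2

The powers of two $r$ and $n_i$ are at most $M$, so they divide $M$. The stages use at most
$$4(2\ell+1)M\le48\ell r^6(1+T_0+T_1)\le T/2$$
rounds.

*Moments of the grouping.* For a grouping into $n$ groups,
$$\mathbb E\|A\|_F^2\le1,\qquad\mathbb E\|AA^{\mathsf T}-\Sigma\|_F^2\le\frac2n,\qquad\mathbb E\sum_p\|A_p\|^4\le\frac6n, \tag{13}$$
where the last bound requires $n\le N$.

The first bound follows from the independence of the signs. For the second, $AA^{\mathsf T}-\Sigma$ is the sum of the uncorrelated terms $e_ke_l(g_kg_l^{\mathsf T}+g_lg_k^{\mathsf T})/N$ over pairs in a common group. There are at most $N^2/(2n)$ such pairs, and each term has squared Frobenius norm at most $4/N^2$. For the third, a group of size $m\le2N/n$ satisfies $\mathbb E\|\sum e_kg_k\|^4\le3m^2$.

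Put $U_0=A_0$ and $U_i=A_i\tilde V_i$ for $i\ge1$. Then $\hat U_i=U_i+\tau_iZ_i'$ with $\tau_i^2\le r^4/(n_iM\gamma)$ for all $i\ge0$, where $Z_0'=Z_0$. Let $D_i=\|A_iA_i^{\mathsf T}-\Sigma\|$, so that $\mathbb ED_i\le\sqrt{2/r}$. Let $\Delta_i$ be the least nonnegative number with
$$U_iU_i^{\mathsf T}\succeq\Sigma-\Delta_iI .$$
Then $\Delta_0\le D_0$. We show that each later stage increases $\mathbb E\Delta_i$ by at most $9/\sqrt r$. Note that $n_i\le\min\{N,\sqrt{d/(1+\gamma)}\}$ in every such stage.

*Truncation error.* Let $H_i=U_i-A_iV_i$. Since $\|V_i\|_F^2=r$, at most $n_i/r^2$ rows are set to zero. Let $A_i^\circ$ consist of the corresponding columns of $A_i$. The Cauchy–Schwarz inequality and (13) give $\mathbb E\|A_i^\circ\|_F^2\le\sqrt6/r$.

Rounding changes the matrix by at most $\sqrt{n_ir}\,\kappa_ir/M\le r^{-3}$ in Frobenius norm. Hence $\|H_i\|\le\|A_i^\circ\|_F+r^{-3}\|A_i\|_F$ and $\|\tilde V_i\|\le2$. It follows that
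$$\mathbb E\|H_i\|^2\le4/r,\qquad\mathbb E\|U_i\|_F^2\le4. \tag{14}$$
The second bound also holds for $i=0$.

*Noise error.* Write $Y_i^{\mathsf T}\hat U_{i-1}=A_i^{\mathsf T}U_{i-1}+F_i$. The matrices $Z_i$ and $Z'_{i-1}$ are independent of each other and of $(A_i,U_{i-1})$. The three terms of $F_i$ are therefore uncorrelated, and
$$\mathbb E\|F_i\|_F^2\le\frac{r^5}{n_{i-1}M\gamma}+\frac{4n_i}{M\gamma}+\frac{r^5dn_i}{n_{i-1}(M\gamma)^2}\le\frac3r. \tag{15}$$
For the last step, use $M\gamma\ge2r^6\sqrt{d(1+\gamma)}$, $n_i\le\sqrt d$ and $n_i/n_{i-1}\le\Lambda\le4(1+\gamma)$.

*One stage.* Let $\rho=\|A_i(I-V_iV_i^{\mathsf T})\|^2$. If $\rho>0$, choose a unit vector $u$ orthogonal to the columns of $V_i$ with $\|A_iu\|^2=\rho$. By the choice of $V_i$, we have $u^{\mathsf T}Y_i^{\mathsf T}\hat U_{i-1}=0$. Moreover,
$$U_{i-1}U_{i-1}^{\mathsf T}\succeq A_iA_i^{\mathsf T}-(\Delta_{i-1}+D_i)I .$$
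Therefore,
$$\begin{aligned}\|F_i\|^2&\ge\|U_{i-1}^{\mathsf T}A_iu\|^2\\&\ge\|A_i^{\mathsf T}A_iu\|^2-(\Delta_{i-1}+D_i)\rho\\&\ge\rho^2-(\Delta_{i-1}+D_i)\rho .\end{aligned}$$
Thus $\rho\le\Delta_{i-1}+D_i+\|F_i\|$, which also holds when $\rho=0$.

Next, we have
$$A_iV_iV_i^{\mathsf T}A_i^{\mathsf T}\succeq\Sigma-(\rho+D_i)I,\qquad U_iU_i^{\mathsf T}\succeq A_iV_iV_i^{\mathsf T}A_i^{\mathsf T}-2\|A_i\|\|H_i\|I .$$
Combining these bounds yields
$$\Delta_i\le\Delta_{i-1}+2D_i+\|F_i\|+2\|A_i\|\|H_i\| .$$
By (13)–(15), the expected increase is at most $(2\sqrt2+\sqrt3+4)/\sqrt r\le9/\sqrt r$.

*The final projection.* Let $i\le\ell$ be the last stage. Every unit vector $u$ orthogonal to the columns of $\hat U_i$ satisfies
$$u^{\mathsf T}\Sigma u\le\Delta_i+\|U_i^{\mathsf T}u\|^2\le\Delta_i+\tau_i^2\|Z_i'\|_F^2 .$$
Since $n^*\ge\frac12\min\{N,\sqrt{d/(1+\gamma)}\}$, we have $d/(n^*\gamma)\le2\max\{T_0,T_1\}\le M/r^6$. Hence
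$$\tau_i^2\,\mathbb E\|Z_i'\|_F^2\le\frac{r^5d}{n^*M\gamma}\le\frac1r .$$
Altogether,
$$\mathbb E\|(I-\Pi)\Sigma(I-\Pi)\|\le\frac{\sqrt2+9\ell}{\sqrt r}+\frac1r\le\frac{12\ell}{\sqrt r}.$$
Lemma 3 now gives (7). ∎
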